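# An Attitude Filter on SO(3) with Optimal-Order Average Error under Unknown Brownian and Symmetric Lévy Gyro Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise of an inexpensive rate gyro changes with time and may be impulsive, so its law is seldom known. This paper presents a finite-dimensional adaptive filter on SO(3) that needs no information about that law. The gyro error may combine Brownian noise of arbitrary time-varying covariance, symmetric shocks with an arbitrary time-invariant Lévy measure, and a bounded bias. The vector measurements carry white noise not exceeding a known nominal level. Explicit mean-square bounds are proved from every initial attitude, both at each instant and in time average. A matching lower bound holds for every estimator when there is no bias, the initial attitude is uniform, the rate input and covariance are deterministic, and the vector noise is nominal. In that model, over horizons exponential in the number of neurons, the time-averaged error is within a constant factor of that of the Bayes filter that knows the noise law. The factor depends only on the reference directions and their weights.

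## I. Introduction

The orientation of a rigid body is usually inferred from a rate gyro and body-frame measurements of known directions. Algebraic reconstruction, for example by singular value decomposition (SVD) [1], passes the vector noise directly to the estimate. A filter averages this noise, but the correct averaging time depends on the gyro error.

Gaussian filters such as the multiplicative extended Kalman filter [2] obtain the averaging time from a given covariance. Nonlinear observers offer almost global [3] or, with switching, global [4] convergence, and have been extended to scalar measurements [5]. With isotropic gyro noise, the error of certain fixed-gain filters converges in law [6]. An intrinsic Cramér–Rao bound is known for noise-free gyros [7].

An unknown time-varying covariance is addressed by the stochastic filters of [8] and the neural-adaptive filter of Hashim, Abouheaf and Vamvoudakis [9]. Theorem 1 of [9] asserts that the errors are semi-globally uniformly ultimately bounded in mean square, and [10] adds a constant gyro bias. The theorems of [9], [10] assume exact vector measurements and Brownian gyro noise, and they exclude initial errors of 180°. Their residual terms contain unknown weights and approximation errors. Since SO(3) is compact, the value of an attitude bound lies in its size, which these theorems do not compare with the best possible one.

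Other adaptive methods learn a process covariance [11], compete with the Kalman predictor of a fixed linear model [12] or with linear filters [13], or aggregate several memory lengths [14]. Under impulsive noise, however, the optimal filter is nonlinear and its error is not determined by a covariance. The contributions of this paper are:

1. One filter is shown to satisfy explicit mean-square bounds from every initial attitude. They allow noisy vectors, a bounded bias, an unknown time-varying covariance, and symmetric shocks of unknown time-invariant law (Theorem 1).
2. In the bias-free model of Assumption 2, a matching lower bound is proved for every estimator (Theorem 2).
3. In that model, the time-averaged error is therefore optimal up to a factor independent of the noise law, the noise level and the motion, provided the horizon is at most exponential in the number of neurons (Corollary 2).

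To the best of my knowledge, no earlier attitude filter has the third property. Several ingredients are classical. The saturation layer is a variant of Lepski's method [15], [16]. The weights follow expert tracking [17] and the Wonham filter [18]. A functional equivalent to $\Psi$ below was used by Aurzada and Dereich [19] in the coding of real Lévy processes. The sources of the lower-bound techniques are given where they are used.

Section II fixes notation. Section III describes the model and the network. Section IV presents the filter and its error bounds. Section V proves optimality and gives examples. Section VI concludes.

## II. Preliminaries

For a vector or matrix $A$, $|A|$ is the Euclidean (Frobenius) norm, with inner product $\langle\cdot,\cdot\rangle$. Further, $|A|_\infty$ is the largest absolute entry and $\|A\|$ is the operator norm. The letters $C,c$ denote positive absolute constants that may change from line to line.

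Let $[v]_\times u=v\times u$, $\mathcal P_a(A)=\frac12(A-A^\top)$ and $\mathcal P_s(A)=\frac12(A+A^\top)$. Define $\Upsilon(A)$ by $[\Upsilon(A)]_\times=\mathcal P_a(A)$. For $X\in\mathbb{SO}(3)$, put $\|X\|_{\rm I}=\frac14{\rm Tr}\{\mathbf I_3-X\}\in[0,1]$. If $X$ has angle $\vartheta$ and unit axis $u$, Rodrigues' formula gives

$$\|X\|_{\rm I}=\sin^2\tfrac\vartheta2,\qquad \mathcal P_a(X)=\sin\vartheta\,[u]_\times,\qquad \mathcal P_s(X)=\mathbf I_3-2\|X\|_{\rm I}(\mathbf I_3-uu^\top).\tag{1}$$

Hence, for rotations $X,R,R'$,

$$|\Upsilon(X)|^2=4\|X\|_{\rm I}(1-\|X\|_{\rm I}),\qquad |R-R'|^2=8\|R^\top R'\|_{\rm I}.\tag{2}$$

In particular, $\|R^\top R'\|_{\rm I}^{1/2}$ is a metric. The following identity is linear in $X$ and is checked on rank-one matrices:

$$\Upsilon([v]_\times X)=\tfrac12({\rm Tr}\{X\}\mathbf I_3-X)v.\tag{3}$$

The Mecke formula [20, Theorem 4.1] states that a Poisson process $\Pi$ with $\sigma$-finite intensity $\mu$ satisfies, for measurable $f\ge0$,

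$$\mathbb E\sum_{\xi\in\Pi}f(\xi,\Pi)=\int\mathbb E f(\xi,\Pi\cup\{\xi\})\,\mu(d\xi).$$

## III. Problem Formulation

### A. Measurements and Dynamics

Let $r_1,\dots,r_N$ be known unit vectors, not all collinear, with confidence levels $s_i>0$ summing to one. The attitude $R\in\mathbb{SO}(3)$ is observed through

$$dy_i=R^\top r_i\,dt+\sigma s_i^{-1/2}D_i\,d\beta_i,\qquad \|D_i\|\le1,\tag{4}$$

where the $\beta_i$ are standard Brownian motions in $\mathbb R^3$. The nominal level $\sigma>0$ is known, while the $D_i$ need not be. Exact vectors correspond to $D_i=0$. Put

$$S=\Big(\sum_i s_ir_ir_i^\top\Big)^{1/2},\qquad \lambda=1-\|S\|^2\in(0,1).$$

Then $|S|=1$. By (1), $|S(R-R')|^2=4\|R^\top R'\|_{\rm I}(1-|Su|^2)$, where $u$ is the axis of $R'R^\top$. Thus

$$4\lambda\|R^\top R'\|_{\rm I}\le|S(R-R')|^2\le4\|R^\top R'\|_{\rm I}.\tag{5}$$

A *shock* is an instantaneous discrepancy between the true rotation and the one reported by the gyro. Let $\nu$ be any measure on $\mathbb{SO}(3)\setminus\{\mathbf I_3\}$ with $\int\|J\|_{\rm I}\,\nu(dJ)<\infty$. Its total mass may be infinite. The *schedule* $\{(t_l,J_l)\}$ is a Poisson process of intensity $dt\,\nu(dJ)$. The shock at time $t_l$ is $J_l^{\varsigma_l}$, where the $\varsigma_l=\pm1$ are independent fair signs. This represents every Lévy measure invariant under $J\mapsto J^\top$.

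With gyro reading $\Omega_m$, bias $b$, and a standard Brownian motion $\beta$ in $\mathbb R^3$, the attitude obeys

$$dR=R_-\big([\Omega_m-b]_\times dt+dL\big),\tag{6}$$

where $R_-$ is the left limit and

$$L(t)=-\int_0^t[Q\,d\beta]_\times+\frac12\int_0^t(QQ^\top-|Q|^2\mathbf I_3)\,ds+\sum_{t_l\le t}\big(\varsigma_l\mathcal P_a(J_l)+\mathcal P_s(J_l)-\mathbf I_3\big).$$

By (1), the signed part of the sum is a square-integrable martingale and the rest converges absolutely. At a shock, $R=R_-J_l^{\varsigma_l}$. For $\nu=0$ and $b=0$, this is the model of [9] with the Stratonovich correction, which keeps $R$ on the group [6].

**Assumption 1.** The initial attitude, the schedule, the signs and the Brownian motions are independent. Let $\mathcal F_t$ be generated by $R(0)$, the whole schedule, and the signs and Brownian motions up to time $t$. The processes $\Omega_m,Q,b,D_i$ are progressively measurable, $\Omega_m$ is locally bounded, $|b|\le\bar b$, and $|Q(t)|^2\le a(t)$ for a deterministic, locally bounded, measurable function $a$.

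The filter will use none of $Q,a,b,\bar b,\nu$ or the schedule.

**Definition 1.** Let $p$ solve

$$\dot p=a(t)(1-p)^2-p^2/\sigma^2,\qquad p(0)=1.\tag{7}$$

If $\nu=0$, let $\bar p=0$. Otherwise let $\bar p$ be the unique positive solution of

$$\bar p=\sigma^2\Psi(\bar p),\qquad \Psi(\delta)=\int\log\Big(1+\frac{\|J\|_{\rm I}}{\delta}\Big)\nu(dJ).\tag{8}$$

The *error scale* is $P(t)=\min\{1,p(t)+\bar p\}$.

The root exists and is unique because $\Psi$ is finite, positive, continuous and decreasing. Also $(1+t/\sigma^2)^{-1}\le p(t)\le1$.

Dividing $t$ and the $y_i$ by $\sigma^2$ replaces $(\sigma,a,\nu,\bar b)$ by $(1,\sigma^2a,\sigma^2\nu,\sigma^2\bar b)$. **All proofs are therefore written for $\sigma=1$.** Conditional expectation given $\mathcal F_0$ is denoted by $\mathbb E_0$.

### B. Filter Structure and Error Dynamics

The filter first removes the measured rotation. With $S^\dagger$ the pseudoinverse, define

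$$\dot G=G[\Omega_m]_\times,\quad G(0)=\mathbf I_3,\qquad dZ=S^\dagger\sum_is_ir_i(G\,dy_i)^\top.\tag{9}$$

The matrix $x=SRG^\top$ has $|x|=1$ and satisfies

$$dx=SR_-(dL-[b]_\times dt)G_-^\top,\qquad dZ=x\,dt+\sigma\,dM,\tag{10}$$

where $M$ is a continuous martingale. For a progressive matrix process $F$, the quadratic variation of $\int\langle F,dM\rangle$ has rate at most

$$\sum_is_i|F^\top S^\dagger r_i|^2=|SS^\dagger F|^2\le|F|^2.\tag{11}$$

Equation (10) also holds if the true motion $\dot R=R[\Omega]_\times$ is prescribed and the noise enters the integrated gyro through $dG=G_-([\Omega+b]_\times dt+dL^\top)$. Theorem 1 applies to that model as well.

Given an estimate $\bar z$ of $x$, compute an SVD and set

$$S\bar zG=U\Sigma V^\top,\qquad \hat R=U\,{\rm diag}(1,1,\det(UV))\,V^\top,\qquad\tilde R=R^\top\hat R,\tag{12}$$

with ties resolved measurably. By [1], $\hat R$ minimizes $|SR'G^\top-\bar z|$ over $R'\in\mathbb{SO}(3)$. Hence $|S(\hat R-R)|\le2|\bar z-x|$, and (5) gives

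$$\|\tilde R\|_{\rm I}\le\lambda^{-1}|\bar z-x|^2.\tag{13}$$

Fix an integer $q\ge1$. For the levels $j=0,\dots,q$, put

$$k_j=2^{-j},\qquad h_j=2^j\sigma^2,\qquad \epsilon=2^{-q}+(\sigma^2\bar b)^{2/3}.$$

The analysis uses an error scale adapted to the realized schedule. For $\sigma=1$, define the $\mathcal F_0$-measurable functions $\gamma\ge0$ and $\chi$ by

$$\gamma(t)=\sum_{t_l\le t}\|J_l\|_{\rm I}-\int_0^t\gamma^2ds,\qquad\chi=\min\{1,p+\gamma+\epsilon\}.$$

Call level $n$ *admissible at $t$* if $n=0$ or $4h_n\chi(t)\le1$.

**Lemma 1.** Under Assumption 1, $\chi(0)=1$, $\chi\ge2^{-q}$, and

$$\frac1{\chi(t)}-\frac1{\chi(s)}\le t-s\quad(s\le t),\qquad \mathbb E\chi(t)\le2(P(t)+\epsilon).\tag{14}$$

If $n\ge1$ is admissible at $t$, then $t\ge2h_n$, and $\omega=\sup_{t-2h_n\le s\le t}|x(s)-x(t)|$ satisfies $\mathbb E_0\omega^8\le Ck_n^4$.

*Proof.* The function $f=p+\gamma+\epsilon$ satisfies $df\ge-f^2dt$. This gives the first inequality of (14), which is preserved by truncation at one.

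For the second, it suffices to show $\mathbb E\gamma(t)\le2\bar p$, and we may assume $\nu\ne0$. The chain rule and $\gamma^2/(\gamma+\bar p)\ge\gamma-\bar p$ give

$$0\le\log\frac{\gamma(T)+\bar p}{\bar p}\le-\int_0^T(\gamma-\bar p)\,dt+\sum_{t_l\le T}\log\Big(1+\frac{\|J_l\|_{\rm I}}{\bar p}\Big).$$

By (8), $\int_0^T\mathbb E\gamma\,dt\le2\bar pT$ for every $T$. Moreover, $\gamma(s+t)$ dominates the solution restarted from zero at time $s$, which has the law of $\gamma(t)$. Thus $\mathbb E\gamma$ is nondecreasing and cannot exceed $2\bar p$.

Now let $n\ge1$ be admissible. By (14), $t\ge4h_n-1\ge2h_n$, and $p+\gamma+\epsilon\le k_n/2\le1/4$ on $[t-2h_n,t]$. On this interval (7) gives $a\le2(\dot p+p^2)$. Therefore

$$A:=\int_{t-2h_n}^ta\,ds+\sum_{t-2h_n<t_l\le t}\|J_l\|_{\rm I}\le2\Big(\chi(t)+\int_{t-2h_n}^t\chi^2ds\Big)\le2k_n.$$

By (1) and (10), the martingale part of $x$ on the interval has total quadratic variation at most $4A$. The remaining part has variation at most $2A+2\bar bh_n$, and $\bar bh_n\le k_n^{1/2}$ because $\bar b^{2/3}\le k_n$. The Burkholder–Davis–Gundy inequality completes the proof. ∎

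### C. Neural Network Structure

The network has $q+1$ matrix-valued neurons, and no approximation property is assumed of it. The input of neuron $j$ is the average of $dZ$ over the last completed block of length $h_j$:

$$m_j(t)=\frac{Z(lh_j)-Z((l-1)h_j)}{h_j},\qquad lh_j\le t<(l+1)h_j,\quad l\ge1,\tag{15}$$

with $m_j=0$ before time $h_j$.

The activation ${\rm sat}(A;\tau)$ clips each entry of $A$ to $[-\tau,\tau]$. Put $\tau_{ij}=3\sqrt{k_i(j-i)}$. The output $z_j$ is obtained by clipping successively against the faster inputs:

$$z_j^{(j)}=m_j,\qquad z_j^{(i)}=m_i+{\rm sat}\big(z_j^{(i+1)}-m_i;\tau_{ij}\big)\quad(i=j-1,\dots,0),\qquad z_j=z_j^{(0)}.\tag{16}$$

Write $e_j=z_j-x$.

**Lemma 2.** If $n$ is admissible at $t$, there is a random variable $\zeta\ge0$ with $\mathbb E_0\zeta^8\le Ck_n^4$ such that

$$|e_j(t)|\le\zeta+9\sqrt{k_n(j-n)}\qquad\text{for all }j\ge n.$$

*Proof.* Take $\omega$ from Lemma 1, or $\omega=2$ if $n=0$. For $i\le n$, let $M_i$ be the contribution of $M$ to $m_i(t)$. Then $|m_i-x|_\infty\le\omega+|M_i|_\infty$. By (11) and the exponential martingale inequality,

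$$\mathbb P\{|M_i|_\infty>v\sqrt{k_i}\mid\mathcal F_0\}\le18e^{-v^2/2}.$$

Integrating this tail gives

$$\sum_{i\le n}\mathbb E_0(|M_i|_\infty-\tau_{in})_+^8\le Ck_n^4\sum_{i\le n}(16e^{-9/2})^{n-i}\le Ck_n^4.$$

Thus $\zeta'=\omega+\max_{i\le n}(|M_i|_\infty-\tau_{in})_+$ has the required moment bound.

By (16) and $\tau_{nn}=0$, one has $|z_j^{(n)}-x|_\infty\le\zeta'+\tau_{nj}$. If a real number $v$ is projected onto an interval $I$, its new distance from a point $v'$ is at most $\max\{|v-v'|,{\rm dist}(v',I)\}$. At stage $i<n$, each entry of $x$ is within $\zeta'$ of its clipping interval, since $\tau_{ij}\ge\tau_{in}$. The bound therefore persists down to stage zero. Finally use $|\cdot|\le3|\cdot|_\infty$ and take $\zeta=3\zeta'$. ∎

## IV. Neural-adaptive Stochastic Filter Design

Define rates between distinct levels by $\Lambda_{ij}=k_j$ for $j>i$, $\Lambda_{i,i-1}=k_i/12$, and $\Lambda_{ij}=0$ otherwise. The total rate $\Lambda_i=\sum_{j\ne i}\Lambda_{ij}$ is at most $2k_i$. The adaptation law is

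$$\begin{cases}\sigma^2d\theta_j=\frac12\langle z_j,\,dZ-\frac12z_jdt\rangle+\Big(\sum_{i\ne j}\Lambda_{ij}e^{\theta_i-\theta_j}-\Lambda_j\Big)dt,\qquad\theta_j(0)=-j,\\[1mm] w_j=e^{\theta_j}\big/\sum_ie^{\theta_i},\qquad\bar z=\sum_jw_jz_j.\end{cases}\tag{17}$$

The first term rewards neurons that predict the measurements, and the second moves weight between time scales. After the exponential of the integrated first term is factored out of each $e^{\theta_j}$, (17) becomes a linear ordinary differential equation with continuous coefficients and nonnegative off-diagonal entries. It therefore has a unique global solution, and the weights remain in the simplex.

**Theorem 1.** *Let Assumption 1 hold, and let $\hat R$ be given by (9), (12) and (15)–(17). There is an absolute constant $C$ such that, for every law of $R(0)$ and all $T,t\ge0$,*

$$\int_0^T\mathbb E\|\tilde R(s)\|_{\rm I}\,ds\le\frac C\lambda\int_0^T\big(P(s)+\epsilon\big)\,ds,\tag{18}$$

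$$\mathbb E\|\tilde R(t)\|_{\rm I}\le\frac{Cq}\lambda\big(P(t)+\epsilon\big),\tag{19}$$

*where $P$ is given by Definition 1 and $\epsilon=2^{-q}+(\sigma^2\bar b)^{2/3}$.*

*Proof.* Put $W=\sum_jw_j|e_j|^2$. By (13) and convexity, $\|\tilde R\|_{\rm I}\le W/\lambda$.

Subtracting $\int(\frac12\langle x,dM\rangle+\frac14|x|^2dt)$ from every $\theta_j$ leaves the weights unchanged. We may therefore work with

$$d\theta_j=\tfrac12\langle e_j,dM\rangle+\Big(-\tfrac14|e_j|^2+\sum_{i\ne j}\Lambda_{ij}e^{\theta_i-\theta_j}-\Lambda_j\Big)dt.\tag{20}$$

For an Itô process $V$, let $\mathcal LV$ denote its drift.

*Step 1: a slowly varying majorant of $\chi$.* Fix $T$ and solve backwards

$$\dot\ell=2\chi\ell-1,\qquad \ell(T)=1/\chi(T).$$

Since $\chi\le1$, variation of constants gives $\ell\ge1/2$. By (14), $f=1/\chi-\ell$ satisfies $df\le2\chi f\,dt$. As $f(T)=0$, it follows that $f\ge0$ on $[0,T]$. Hence $|\dot\ell|\le1$ and $\ell(0)\le1\le\ell(T)$. For $\kappa=1/\ell$, one has $\dot\ell/\ell=2\chi-\kappa$, and so

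$$\chi\le\kappa\le2,\qquad|\dot\kappa|\le\kappa^2,\qquad\int_0^T\kappa\,dt\le2\int_0^T\chi\,dt.\tag{21}$$

The function $\kappa$ anticipates the shocks. This is legitimate because it is $\mathcal F_0$-measurable and appears only in the analysis.

*Step 2: reference weights.* Put $\alpha_j=\kappa h_j$. For $1\le i\le q$, let $F_i=(1+\alpha_i^2)^{-1}$ and $H_i=F_i(1-F_i)$. With $F_0=1$ and $F_{q+1}=0$, the numbers $\mu_j=F_j-F_{j+1}$ form a probability vector. Using $\alpha_{j+1}=2\alpha_j$, $\alpha_0\le2$, $\alpha_q\ge1$ and (21), one obtains

$$\mu_j\le4\min\{\alpha_j^2,\alpha_j^{-2}\},\qquad\min\{\mu_{i-1},\mu_i\}\ge\tfrac34H_i,\qquad|\dot F_i|\le2\kappa H_i.\tag{22}$$

At a given time, let $n$ be the largest level with $n=0$ or $4\alpha_n\le1$. Then $1/8<\alpha_n\le2$, so $\mu_j\le C4^{-|j-n|}$. All levels $j\le n$ are admissible. Lemma 2 gives $\mathbb E_0|e_j|^2\le Ck_j$ for $j\le n$, and $\mathbb E_0|e_j|^2\le Ck_n(1+j-n)$ for $j>n$. Consequently,

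$$\sum_j\mu_j\big(\mathbb E_0|e_j|^2+\Lambda_j\big)\le Ck_n\le C\kappa.\tag{23}$$

*Step 3: proof of (18).* Consider the Lyapunov function

$$V=-\sum_j\mu_j\log w_j=\log\sum_je^{\theta_j}-\sum_j\mu_j\theta_j\ \ge0.$$

The rate terms cancel in $d\sum_je^{\theta_j}$. By (11), the Itô correction of $e^{\theta_j}$ is at most $\frac18e^{\theta_j}|e_j|^2$. The correction due to the logarithm is nonpositive. Hence $\mathcal L\log\sum_je^{\theta_j}\le-W/8$.

Put $\Delta_i=\theta_i-\theta_{i-1}$, so that $\sum_j\dot\mu_j\theta_j=\sum_i\dot F_i\Delta_i$. Keeping only the inflows between neighboring levels gives

$$\mathcal LV\le-\frac W8+\sum_j\mu_j\Big(\frac{|e_j|^2}4+\Lambda_j\Big)-\sum_{i=1}^q\Big(\dot F_i\Delta_i+\mu_ik_ie^{-\Delta_i}+\frac{\mu_{i-1}k_i}{12}e^{\Delta_i}\Big).$$

By (22), the $i$th term of the last sum is at least

$$H_i\Big(\frac{k_i}{16}e^{|\Delta_i|}-2\kappa|\Delta_i|\Big)\ge-2\kappa H_i\log_+(32\alpha_i).$$

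Since $H_i\le\min\{\alpha_i^2,\alpha_i^{-2}\}$ and the $\alpha_i$ are geometric, these terms sum to at least $-C\kappa$.

At time zero, $\kappa\ge1$ and so $\mu_j\le4^{1-j}$. This gives $V(0)\le\log2+\sum_jj\mu_j\le C$. The martingale part of $V$ is square integrable by Lemma 2 with $n=0$. Integrating and using (21) and (23) yields

$$\mathbb E_0\int_0^TW\,dt\le C+C\int_0^T\chi\,dt.$$

Take expectations and apply (14). For $T\ge1$, the additive constant is absorbed because $\int_0^TP\,dt\ge\log2$. For $T<1$, (18) follows from $\|\tilde R\|_{\rm I}\le1\le2P$.

*Step 4: proof of (19).* By (14), it suffices to prove $\mathbb E_0\|\tilde R(t)\|_{\rm I}\le Cq\chi(t)/\lambda$. This is trivial if $\chi(t)>1/10$. Otherwise let $n\ge1$ be the largest level with $5h_n\chi(t)\le1$. Then $k_n\le10\chi(t)$. By (14), every level $j\le n$ is admissible throughout $[t-h_n,t]$. On this interval, $\xi_j=|e_j|^2/k_j$ satisfies $\mathbb E_0\xi_j^4\le C$ for $j\le n$.

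For the slow neurons, Lemma 2 gives

$$\mathbb E_0\sum_{j\ge n}w_j(t)|e_j(t)|^2\le Cqk_n.\tag{24}$$

For the fast neurons $j<n$, put

$$v_j=w_j/w_n,\qquad c_j=2^{n-j},\qquad Y=\sum_{j<n}c_j^2v_j.$$

The drift of $Y$ has the following contributions, by (20).

- The prediction terms contribute at most $v_j(\frac14|e_n|^2-\frac14|e_j|^2+\frac18|e_j-e_n|^2)\le\frac12k_n\xi_nv_j$ to $\mathcal Lv_j$.
- Transitions out of $j<n$ contribute at most $(-\frac38+\frac3{12})k_jc_j^2v_j=-\frac18k_nc_j^3v_j$. The two terms come from $j\to j+1$ and $j\to j-1$. Longer upward transitions only decrease $Y$.
- The transition $n\to n-1$ contributes $k_n/3$.
- The rate terms of $\theta_n$ contribute at most $k_nY(2-\sum_{j<n}v_j)$.

With sums over $j<n$, the inequalities of Hölder and Young give

$$Y^{4/3}\le\Big(\sum c_j^3v_j\Big)^{2/3}\Big(Y\sum v_j\Big)^{1/3}\le\sum c_j^3v_j+Y\sum v_j.$$

Therefore

$$\mathcal LY\le k_n\Big(\tfrac13+(2+\tfrac12\xi_n)Y-\tfrac18Y^{4/3}\Big).$$

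Let $\eta(s)=(s-t+h_n)/h_n\in[0,1]$. Apply $yY-\frac18Y^{4/3}\le512y^4$ with $y=4/\eta+2+\xi_n/2$ to obtain

$$\mathcal L(\eta^4Y)\le k_n\big(\tfrac13+512(6+\tfrac12\xi_n)^4\big).$$

The process $\eta^4Y$ is nonnegative and vanishes at $t-h_n$. Localization and Fatou's lemma give $\mathbb E_0Y(t)\le C$.

Finally, $c_j\xi_j\le c_j^2+c_j^{-2}\xi_j^4$ and $w_j\le\min\{1,v_j\}$. Hence, at time $t$,

$$\mathbb E_0\sum_{j<n}w_j|e_j|^2=k_n\,\mathbb E_0\sum_{j<n}w_jc_j\xi_j\le k_n\Big(\mathbb E_0Y+\sum_{j<n}c_j^{-2}\mathbb E_0\xi_j^4\Big)\le Ck_n.$$

Together with (24), this proves (19). ∎

**Corollary 1.** *If Assumption 1 holds and $|Q|\le\bar Q$, then for every initial attitude and every $t>0$,*

$$\mathbb E\|\tilde R(t)\|_{\rm I}\le\frac{Cq}\lambda\Big(\frac{\sigma^2}t+\sigma\bar Q+\bar p+\epsilon\Big).$$

*Proof.* Take $a=\bar Q^2$. Then $\sigma^2/t+\sigma\bar Q$ is a supersolution of (7). ∎

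In the setting of [9, Theorem 1], $D_i=0$, $\nu=0$ and $b=0$, so $\sigma$ is a free design parameter. Corollary 1 then gives a global ultimate bound that can be made arbitrarily small by choosing first $q$ and then $\sigma$.

Algorithm 1 summarizes the filter, which stores $O(q)$ numbers.

> **Algorithm 1.** Set $G=\mathbf I_3$, $m_j=0$ and $\theta_j=-j$. Clear $q+1$ matrix accumulators.
>
> 1. Propagate $G$ and add $dZ$ to every accumulator, using (9).
> 2. At each positive multiple of $h_j$, set $m_j$ to accumulator $j$ divided by $h_j$, and clear that accumulator.
> 3. Whenever an input changes, recompute the outputs $z_j$ by (16).
> 4. Propagate the weights by (17), and output $\hat R$ by (12).

## V. Optimality Results

**Assumption 2.** In addition to Assumption 1, $\Omega_m$ and $Q$ are deterministic, $a=|Q|^2$, $b=0$, $D_i=\mathbf I_3$, and $R(0)$ is uniformly distributed on $\mathbb{SO}(3)$.

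An *estimator* $\check R(t)$ is any rotation-valued measurable function of the measurements up to time $t$. It may depend on $\Omega_m$, $Q$ and $\nu$, so the Bayes filter is included. No isotropy or rank condition is imposed on the gyro noise.

**Theorem 2.** *Under Assumption 2, every estimator satisfies, at every $t\ge0$,*

$$\mathbb E\|R(t)^\top\check R(t)\|_{\rm I}\ge\max\{p(t)/4,\ 10^{-4}P(t)\}.$$

*Proof.* Denote the left side by $\rho$, and write $\check R=\check R(t)$.

*Step 1: Brownian noise and initial uncertainty.* This is a van Trees argument in the spirit of [21], using adapted variations as in [22]. Let $\dot\psi=a\phi$ and $\dot\phi=\psi$, with $\psi(0)=1$ and $\phi(0)=0$. Differentiation shows that

$$p=\frac{\psi}{\psi+\phi},\qquad\psi(t)\phi(t)=\int_0^t(a\phi^2+\psi^2)\,ds.$$

The matrix $\Gamma(s)=\frac13\mathbf I_3+\int_0^s\phi RQQ^\top R^\top ds'$ is positive definite and has the deterministic trace $\psi(s)$.

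For a coordinate vector $u$ and a small real $\eta$, solve

$$\dot g=\eta\phi\,g[RQQ^\top R^\top u]_\times,\qquad g(0)=\exp(\eta[u]_\times/3).$$

Then $g=\mathbf I_3+\eta[\Gamma u]_\times+O(\eta^2)$ on $[0,t]$, with a deterministic remainder bound. The path $R^\eta=gR$ and the unchanged measurements satisfy (4) and (6), with the same shocks and with

$$\beta^\eta=\beta-\eta\int\phi Q^\top R^\top u\,ds,\qquad\beta_i^\eta=\beta_i-\sqrt{s_i}\int(R^\eta-R)^\top r_i\,ds.$$

The integrands are bounded. Girsanov's theorem gives a density $\mathcal E^\eta$ under which these processes are independent Brownian motions, independent of $R(0)$ and the shocks. The joint law of $R(0)$ and the shocks is unchanged, and $g(0)R(0)$ is uniform. By uniqueness for (6), the law of $(R^\eta,y)$ under this density is the original law of $(R,y)$.

Thus, with $X=R(t)\check R^\top$, the expectation $\mathbb E[\mathcal E^\eta u^\top\Upsilon(g(t)X)]$ does not depend on $\eta$. The density is differentiable in $L^2$ at $\eta=0$, with derivative

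$$N_u=\int_0^t\phi\langle Q^\top R^\top u,d\beta\rangle-\sum_i\sqrt{s_i}\int_0^t\langle R^\top((\Gamma u)\times r_i),d\beta_i\rangle.$$

Summing over the three coordinate vectors and using $|\Gamma|\le\psi$ gives $\sum_u\mathbb EN_u^2\le\psi(t)\phi(t)$. Differentiating the expectation and using (3) gives

$$\tfrac12\mathbb E\,{\rm Tr}\{({\rm Tr}\{X\}\mathbf I_3-X)\Gamma(t)\}=-\sum_u\mathbb E[N_u\,u^\top\Upsilon(X)].$$

By (1), the symmetric part of $\frac12({\rm Tr}\{X\}\mathbf I_3-X)$ has smallest eigenvalue $1-2\|X\|_{\rm I}$. The left side is therefore at least $\psi(t)(1-2\rho)$. By Cauchy–Schwarz, (2) and Jensen's inequality, the right side is at most $(4\rho(1-\rho)\psi(t)\phi(t))^{1/2}$.

If $\rho\le1/2$, squaring gives $4\rho(1-\rho)\ge p(t)$. In all cases, $\rho\ge p(t)/4>0$.

Now put $\delta=100\rho$. If $\delta>1/8$, the theorem follows from $P\le1$. Assume $\delta\le1/8$. Since $\delta\ge25/(1+t)$, one has $t\ge1/\delta$.

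The next two steps use the Cameron–Martin formula in the following form. For two fixed attitude paths $R,R'$, the likelihood ratio $\mathcal E$ of the measurement law under $R'$ to that under $R$ satisfies

$$\mathbb E_R\,\mathcal E^2=\exp\int_0^t|S(R-R')|^2ds.\tag{25}$$

*Step 2: small shocks.* We claim that

$$\int_{\|J\|_{\rm I}\le\delta}\|J\|_{\rm I}\,\nu(dJ)\le96\delta^2.\tag{26}$$

Suppose not. Then the integral over some range $0<\delta'<\|J\|_{\rm I}\le\delta$ also exceeds $96\delta^2$. Finitely many shocks in this range are scheduled in $(t-h,t]$, where $h=1/(16\delta)$. The sum of their sizes $\|J_l\|_{\rm I}$ has mean at least $6\delta$ and variance at most $\delta$ times its mean. By Chebyshev's inequality, the sum is at least $\delta$ with probability at least $1/2$.

On that event, select these shocks in time order until their total size lies in $[\delta,2\delta]$. Condition on everything except the selected signs and the measurement noise, and write $\mathbb E'$ for the resulting expectation. Let $\bar R$ be the attitude with the selected shocks deleted. It is now a fixed path. By linearity of (6),

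$$R(s)=\Big(\prod_{t_l\le s}\bar J_l^{\varsigma_l}\Big)\bar R(s),\qquad\bar J_l=\bar R(t_l)J_l\bar R(t_l)^\top,$$

where the product runs over the selected shocks in time order.

In $\mathbb E'[\varsigma_lR(t)]$, the $l$th factor becomes $\mathcal P_a(\bar J_l)$ and every other factor becomes $\mathcal P_s(\bar J_i)$. By (1), the smallest singular values of the latter have product at least $1-4\delta\ge1/2$, while $|\mathcal P_a(\bar J_l)|^2\ge7\|J_l\|_{\rm I}$. Hence

$$\sum_l|\mathbb E'[\varsigma_lR(t)]|^2\ge\delta.\tag{27}$$

Put $\mathcal V=\mathbb E'|\check R-R(t)|^2$ and $\Phi(\varsigma)=\mathbb E'[\check R\mid\varsigma]$. Let $\varsigma^{(l)}$ be $\varsigma$ with the $l$th sign reversed. This reversal changes the path only on $(t-h,t]$, and there $|S(R-R')|^2\le16\|J_l\|_{\rm I}$. By (25), the associated likelihood ratio $\mathcal E$ has variance at most $e^{\|J_l\|_{\rm I}/\delta}-1\le2\|J_l\|_{\rm I}/\delta$. As in the Chapman–Robbins bound [23],

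$$|\Phi(\varsigma^{(l)})-\Phi(\varsigma)|^2=\big|\mathbb E'[(\mathcal E-1)(\check R-R(t))\mid\varsigma]\big|^2\le\frac{2\|J_l\|_{\rm I}}\delta\,\mathbb E'\big[|\check R-R(t)|^2\mid\varsigma\big].$$

Since $\mathbb E'[\varsigma_l\check R]=\frac12\mathbb E'[\varsigma_l(\Phi(\varsigma)-\Phi(\varsigma^{(l)}))]$, it follows that $\sum_l|\mathbb E'[\varsigma_l\check R]|^2\le\mathcal V$. Bessel's inequality gives $\sum_l|\mathbb E'[\varsigma_l(R(t)-\check R)]|^2\le\mathcal V$.

With (27), these bounds imply $\delta\le4\mathcal V$. By (2), $\rho\ge\frac12\cdot\frac\delta{32}>\rho$. This contradiction proves (26).

*Step 3: large shocks.* An accurate estimator rarely makes a large error, so it cannot react quickly to a shock. We quantify this by a constrained-risk argument [24]. For $\|J\|_{\rm I}>\delta$, put

$$h(J)=\frac{\log(1+\|J\|_{\rm I}/\delta)}{4\|J\|_{\rm I}}\le t,\qquad\mathcal D=\{(s,J):\|J\|_{\rm I}>\delta,\ t-h(J)<s\le t\}.$$

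Insert an additional shock at $(s,J)\in\mathcal D$, with either sign. From time $s$ onward, the new attitude $R'$ is $R$ multiplied on the left by a conjugate of $J^{\pm1}$. Thus $\|R^\top R'\|_{\rm I}=\|J\|_{\rm I}$ there. By (5) and (25), the likelihood ratio has second moment at most $1+\|J\|_{\rm I}/\delta\le2\|J\|_{\rm I}/\delta$.

Before the insertion, the event $\{\|R(t)^\top\check R\|_{\rm I}\ge\|J\|_{\rm I}/4\}$ has probability at most $4\rho/\|J\|_{\rm I}$. By Cauchy–Schwarz, its probability after the insertion is at most $(8\rho/\delta)^{1/2}<1/2$. The triangle inequality then gives, after the insertion,

$$\mathbb P\{\|R'(t)^\top\check R\|_{\rm I}\ge\|J\|_{\rm I}/4\}\ge\tfrac12.\tag{28}$$

Let $B<\infty$ be the intensity mass of $\mathcal D$. Mark each scheduled shock in $\mathcal D$ independently with probability $\alpha=1/\max\{1,4B\}$. The probability that some shock is marked is at most $1/4$. Restrict the expectation defining $\rho$ to the event that exactly one shock is marked. The Mecke formula and (28) give

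$$\rho\ge\alpha\int_{\mathcal D}\Big(\frac12-\frac14\Big)\frac{\|J\|_{\rm I}}4\,ds\,\nu(dJ).$$

If $\alpha<1$, the right side is at least $\alpha B\delta/16=\delta/64>\rho$. Hence $\alpha=1$, and

$$\int_{\|J\|_{\rm I}>\delta}\log\Big(1+\frac{\|J\|_{\rm I}}\delta\Big)\nu(dJ)\le64\rho\le\delta.$$

Combining this with (26) gives $\Psi(97\delta)\le\Psi(\delta)\le97\delta$. Therefore $\bar p\le97\delta=9700\rho$, and $P(t)\le9704\rho$. ∎

**Corollary 2.** *Let Assumption 2 hold, and suppose $T\le2^q\sigma^2$ or, more generally, $P\ge2^{-q-1}$ on $[0,T]$. Then*

$$\int_0^T\mathbb E\|\tilde R\|_{\rm I}\,dt\le\frac C\lambda\,\inf_{\check R}\int_0^T\mathbb E\|R^\top\check R\|_{\rm I}\,dt,$$

*where the infimum includes all estimators that know $Q$ and $\nu$.*

*Proof.* In either case, $\epsilon\le2P$ on $[0,T]$. Combine (18) with Theorem 2. ∎

Table I evaluates the error scale for three fixed noise laws. The last two rows follow from (8) and

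$$\Psi(\delta)=\int_0^1\frac{\nu\{\|J\|_{\rm I}>v\}}{\delta+v}\,dv.$$

The same filter attains all three orders when $2^{-q}\le\sigma^2$. The three laws can have equal variance rates, so no bound based on the variance rate alone is sharp for all of them.

**Table I.** Order of the optimal long-run average error under Assumption 2, as $\sigma\to0$.

| Gyro error | Order |
|---|---|
| Brownian, constant $Q\ne0$ | $\sigma$ |
| Shocks only, $\nu\{\text{angle}>\vartheta\}\asymp\vartheta^{-\alpha}$ as $\vartheta\to0$, $0<\alpha<2$ | $\sigma^{4/(2+\alpha)}$ |
| Shocks only, finite positive rate | $\sigma^2\log(1/\sigma)$ |

## VI. Conclusion

A single finite-dimensional filter has global, explicit mean-square bounds under unknown Brownian gyro noise, symmetric shocks, bounded bias and noisy vectors. Under the conditions of Corollary 2, its average error has the same order as that of the Bayes filter. The Appendix shows that the factor $q$ in the instantaneous bound is unavoidable.

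The results concern continuous time, and the estimate may jump. The constants have not been optimized, and no simulation is reported. Optimality is not claimed for the bias term, for asymmetric shocks, or for a time-varying Lévy measure.

## Appendix: Necessity of the Factor $q$

The following is a version of Lepski's logarithmic loss for pointwise adaptation [15], [24].

**Proposition 1.** *Let Assumption 2 hold with $\Omega_m=0$ and $\nu=0$. Let $q$ exceed an absolute constant, and let $t\ge2^q\sigma^2$. If an estimator that does not depend on $Q$ satisfies $\mathbb E\|R(t)^\top\check R(t)\|_{\rm I}\le K(P(t)+2^{-q})$ for every $Q$, then $K\ge cq$.*

*Proof.* We may assume $K\le q$. For $Q=0$, the risk is at most $2q2^{-q}$.

Put $h=2^{q/2}$ and $\Delta^2=q/(64h)$, and fix a unit vector $u$. Take $Q=\Delta h^{-1/2}uu^\top$ on $[t-2h,t-h]$ and $Q=0$ elsewhere. Then $P(t)\le1/h$ and $R(s)=R(0)\exp(\vartheta(s)[u]_\times)$, where $\vartheta$ is a time-changed Brownian motion of total variance $\Delta^2$.

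The event $\{\sup|\vartheta|\le2\Delta,\ |\vartheta(t)|\ge\Delta\}$ has an absolute positive probability. Fix a path $\vartheta$ in it. Then $\|R(0)^\top R(t)\|_{\rm I}\ge\Delta^2/16$. By (25), the likelihood ratio with respect to $Q=0$ has second moment at most $e^{8h\Delta^2}=e^{q/8}$.

For $Q=0$, the event $\{\|R(0)^\top\check R\|_{\rm I}\ge\Delta^2/64\}$ has probability at most $2^{13-q/2}$. Given $\vartheta$, its probability is therefore at most $(2^{13-q/2}e^{q/8})^{1/2}$, which is below $1/2$ for large $q$. By the triangle inequality, the risk for the chosen $Q$ is at least $c\Delta^2$. It is also at most $2K/h$, so $K\ge cq$. ∎
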